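# How Joint Fitting Shapes the Error of Bregman Shampoo

Claude

*Autonomous unpublished manuscript*

## Abstract

The Frobenius, von Neumann, square-root and KL variants of Shampoo fit a Kronecker product to the gradient second moment under a trace-power divergence, with exponents $q=2,1,\tfrac12,0$. For Kronecker Gaussian gradients, Liu et al. (2026) computed the sampling error of one factor when the other is known, and found that it increases with $q$. We remove the known-factor assumption for every $q\in[0,2]$. We determine the sample threshold of the joint fit up to universal constants, with no logarithmic or condition-number loss. Above that threshold we compute, with sharp leading constants, the mean squared relative error of each factor and of their product. The product obeys the predicted ordering. An individual factor acquires an explicit bias that the known-factor analysis does not detect. This bias can make the square-root fit worse than both the von Neumann and Frobenius fits by an unbounded ratio.

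## 1 Introduction

Shampoo (Gupta et al., 2018) preconditions a matrix gradient with two Kronecker factors. Lin et al. (2026) derived several of its variants by minimizing matrix divergences. Liu et al. (2026) placed the Frobenius (F), von Neumann (VN) and Kullback–Leibler (KL) variants in one family. They added a square-root (SQ) member, which shares the whitening objective of PSGD (Li, 2018).

Their finite-sample result, Proposition 3, ranks the factor errors as KL $\le$ SQ $\le$ VN $\le$ F. It holds the opposite factor at its population value, which an optimizer does not know. For joint fits their evidence is numerical, and the existing statistical theory treats one divergence at a time (Appendix A). This leaves the following question:

> *What is the error of a trace-power fit when both factors come from the same gradients?*

We split it into three parts.

- **(Q1)** *How many gradients does a joint fit need?*
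- **(Q2)** *What does one factor lose when the other must be estimated?*
- **(Q3)** *Does the ranking of the divergences survive?*

Our answers hold uniformly over the dimensions, the population factors and $q\in[0,2]$.

- **(C1) A sharp sample threshold.** One explicit ratio $\delta_q$ decides whether the fit is accurate in every direction. When it is small, with high probability the fit is unique and is reached by alternating updates from any starting point (Theorem 1).
- **(C2) The joint factor error.** Up to a factor tending to one as $\delta_q\to0$, the error is the known-factor variance plus an explicit squared bias (Theorem 2).
- **(C3) The ranking under joint fitting.** To leading order, the error of the Kronecker product is nondecreasing in $q$ (Theorem 3). For a single factor, exactly four of the six pairwise comparisons among KL, SQ, VN and F remain valid in general (Corollary 4).

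**Table 1.** Leading-order behavior of joint fits. The last row refers to the example in Corollary 4.

| Property | F | VN | SQ | KL |
|---|---|---|---|---|
| Exponent $q$ | $2$ | $1$ | $1/2$ | $0$ |
| Factor bias in leading directions | Upward | None | Downward | None |
| Error of the product | Highest | Second | Third | Lowest |
| Left-factor error in the example | $\asymp k^{-4}$ | $\asymp k^{-4}$ | $\asymp k^{-2}$ | $\asymp k^{-5}$ |

## 2 Background

**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\operatorname{cond}$ for the condition number, and $r_{\rm eff}(M)=\operatorname{Tr}(M)^2/\operatorname{Tr}(M^2)$. The traceless part of a square matrix $M$ is $M^\circ$. The constants $c,C>0$ and those in $O(\cdot)$ are universal and may change between lines.

**Model.** Let $m,n\ge2$ and $d=\max(m,n)$. For positive-definite $L_\star,R_\star$, we observe
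$$G_b=L_\star^{1/2}Z_bR_\star^{1/2},\qquad b=1,\dots,N,$$
where all entries of the $Z_b\in\mathbb R^{m\times n}$ are independent standard Gaussians. With row-wise vectorization, the second moment is $S_\star=L_\star\otimes R_\star$. Its empirical version is $\widehat C$.

**Joint fit.** Fix $q\in[0,2]$, and put $p=q-1$ and $S=L\otimes R$. Up to terms independent of $S$, the trace-power objective is
$$J_q(L,R)=\tfrac1q\operatorname{Tr}S^q-\tfrac1p\operatorname{Tr}(\widehat CS^p).$$
The limiting cases are $J_1=\operatorname{Tr}S-\operatorname{Tr}(\widehat C\log S)$ and $J_0=\log\det S+\operatorname{Tr}(\widehat CS^{-1})$. The stationarity equations are
$$L=\frac{\sum_bG_bR^pG_b^\top}{N\operatorname{Tr}R^q},\qquad R=\frac{\sum_bG_b^\top L^pG_b}{N\operatorname{Tr}L^q}.\tag{1}$$

For fixed $R$, the objective is strictly convex in $L^p$, or in $\log L$ if $p=0$. Hence each right-hand side, when positive definite, is the unique minimizer over its factor (Liu et al., 2026, proof of Proposition 1). This does not require $\widehat C$ to be invertible.

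Throughout, a *solution* of (1) is positive definite. Let $(\widehat L,\widehat R)$ be any measurable positive-definite pair that solves (1) whenever a solution exists.

**Spectral weights.** Define
$$A=\frac{L_\star^q}{\operatorname{Tr}L_\star^q},\qquad B=\frac{R_\star^q}{\operatorname{Tr}R_\star^q},\qquad r_L=r_{\rm eff}(L_\star^q),\qquad r_R=r_{\rm eff}(R_\star^q).$$

**The known-factor result.** Insert the population factors on the right of (1) and whiten. This gives
$$X_0=\frac1N\sum_bZ_bBZ_b^\top,\qquad Y_0=\frac1N\sum_bZ_b^\top AZ_b.$$
Proposition 3 of Liu et al. (2026) states that
$$\frac1m\mathbb E\|X_0-I\|_F^2=\frac{m+1}{Nr_R},\tag{2}$$
and that $r_L,r_R$ are nonincreasing in $q$.

**Errors of the joint fit.** A single factor is identifiable only up to scale, so we normalize its whitened trace. The product needs no normalization. Set
$$\bar L=\frac{m\,L_\star^{-1/2}\widehat LL_\star^{-1/2}}{\operatorname{Tr}(L_\star^{-1}\widehat L)},\qquad \widetilde S=S_\star^{-1/2}(\widehat L\otimes\widehat R)S_\star^{-1/2},$$
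$$\operatorname{Err}^L_q=\frac1m\mathbb E\|\bar L-I\|_F^2,\qquad \operatorname{Err}^S_q=\mathbb E\min\Big\{1,\frac{\|\widetilde S-I\|_F^2}{mn}\Big\}.$$
The cap at one limits the contribution of the exceptional event in Theorem 1. Every statement about the left factor has a symmetric version for the right factor.

## 3 Sample Threshold of the Joint Fit

The answer to Q1 is expressed through
$$\delta_q=\frac{m\|B\|+n\|A\|}{N}.$$

**Theorem 1 (Sharp Threshold for Joint Fitting).** *Let $q\in[0,2]$.*

*(i) Suppose $s\ge1$ and $s\sqrt{\delta_q}\le c$. With probability at least $1-e^{-s\sqrt d}$, equations (1) have exactly one solution up to $(L,R)\mapsto(tL,R/t)$, and it minimizes $J_q$ globally. On the same event, alternating the two updates from any positive-definite start gives products converging to $\widehat L\otimes\widehat R$, and*
$$\|\widetilde S-I\|\le Cs\sqrt{\delta_q}.$$

*(ii) For every $N$, with probability at least $1/8$, every solution of (1) satisfies $\operatorname{cond}(\widetilde S)\ge1+\delta_q/16$.*

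The proof is in Appendix B.4.

**Interpretation.** Along any sequence of problems, the fit is consistent in relative operator norm if and only if $\delta_q\to0$. For example, let $m=n$ and give both factors the eigenvalues $j^{-1.8}$ considered by Liu et al. The threshold on $N$ then has order $1$ for KL, $n^{0.9}$ for SQ, and $n$ for VN and F.

> **Takeaway.** The sample threshold is $m\|B\|+n\|A\|$. It is nondecreasing in $q$ and never exceeds $m+n$, however ill-conditioned the factors are.

## 4 Finite-Sample Error of Jointly Fitted Factors

For Q2 we need one more spectral quantity. If $R_\star$ has eigenvalues $\rho_j$, define the *coupling coefficient*
$$\kappa_q=\sum_{j,l=1}^n\kappa_{jl},\qquad \kappa_{jl}=\frac{\rho_j\rho_l}{\operatorname{Tr}R_\star^q}\cdot\frac{\rho_j^p-\rho_l^p}{\rho_j-\rho_l}.\tag{3}$$
The last quotient is $p\rho_j^{p-1}$ when $\rho_j=\rho_l$. In particular,
$$\kappa_2=r_{\rm eff}(R_\star),\quad \kappa_1=0,\quad \kappa_{1/2}=-\frac1{\operatorname{Tr}R_\star^{1/2}}\sum_{j,l}\frac{\sqrt{\rho_j\rho_l}}{\sqrt{\rho_j}+\sqrt{\rho_l}},\quad \kappa_0=-n.$$
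Write $\omega_q=\sqrt{\delta_q}\,\log^2(1/\delta_q)$.

**Theorem 2 (Joint Factor Error).** *Let $q\in[0,2]$ and $\delta_q\le c$. Then*
$$\operatorname{Err}^L_q=(1+O(\omega_q))\Bigg[\underbrace{\frac{m+1-2/m}{Nr_R}}_{v_q^L\ \text{(variance)}}+\underbrace{\frac{\kappa_q^2}{mN^2}\Big(\frac1{r_L}-\frac1m\Big)}_{\mu_q^L\ \text{(squared bias)}}\Bigg].\tag{4}$$
*More precisely,*
$$\frac1m\mathbb E\Big\|\bar L-I-X_0^\circ-\frac{\kappa_q}NA^\circ\Big\|_F^2\le C\omega_q^2\,(v_q^L+\mu_q^L).\tag{5}$$

The proof is in Appendix B.5.

**Interpretation.** The variance is (2) with the trace direction removed. The bias is new, and it can dominate even when $\delta_q\to0$.

**Why the bias appears.** The error in $\widehat R$ correlates most strongly with the rows to which $A$ gives most weight. Reusing those rows to estimate $L$ shifts their scales in proportion to $A$. This is an incidental-parameter effect in the sense of Neyman and Scott (1948). KL avoids it because $A=I/m$. VN avoids it because its two updates interact only through a scalar.

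> **Takeaway.** To leading order, the entire cost of not knowing $R_\star$ is the deterministic shift $\kappa_qA^\circ/N$.

## 5 From Factor Errors to Divergence Rankings

The answer to Q3 differs between the product and a single factor.

**Theorem 3 (Joint Product Error).** *Let $q\in[0,2]$ and $\delta_q\le c$. Then $\operatorname{Err}_q^S=(1+O(\omega_q))\,v_q^S$, where*
$$v_q^S=\frac1N\left[\frac{m+1-2/m}{r_R}+\frac{n+1-2/n}{r_L}+\frac2{mn}+2\Big(\frac1{r_L}-\frac1m\Big)\Big(\frac1{r_R}-\frac1n\Big)\right].$$

**Corollary 4 (Ranking and Reversal).** *Let $0\le q\le q'\le2$ and $\delta_{q'}\le c$.*

*(i) We have $\operatorname{Err}^S_q\le(1+C\omega_{q'})\operatorname{Err}^S_{q'}$.*

*(ii) The same inequality holds for $\operatorname{Err}^L$ if $q\in\{0,1\}$ or $m\ge n$.*

*(iii) It fails in general for $q=1/2$ and $q'\in\{1,2\}$. Take $m=2$, $n=k^2$, $N=k^3$, $L_\star=\operatorname{diag}(4,1)$ and $R_\star=\operatorname{diag}(kI_k,I_{n-k})$. As $k\to\infty$, all four fits are consistent, but*
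$$\operatorname{Err}^L_0\sim\frac2{k^5},\qquad \operatorname{Err}^L_{1/2}\sim\frac1{144k^2},\qquad \operatorname{Err}^L_1\sim\frac1{2k^4},\qquad \operatorname{Err}^L_2\sim\frac{2+900/289}{k^4}.$$

Both proofs are in Appendix B.6. In the example, the known-factor formula understates the SQ error by a factor of order $N$.

**Scope and limitations.** We keep the exact Kronecker Gaussian model of Liu et al. and use equally weighted samples. The results do not cover moving averages or non-Kronecker second moments, and they make no claim about training loss. We have not optimized the universal constants.

> **Takeaway.** Smaller $q$ is better for the product and for the larger factor. KL is also best for the smaller factor, where SQ can be the worst of the four.

## 6 Conclusion

We extended the finite-sample analysis of trace-power Shampoo from one unknown factor to two, throughout the regime in which the joint fit is consistent in relative operator norm. The known-factor formula gives the variance of each factor and the ranking of the products. For rectangular gradients it can miss the dominant error of the smaller factor, which is the bias in (4).

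## Appendix A. Related Work

**Maximum likelihood ($q=0$).** Franks et al. (2026) give condition-number-free bounds for both factors that are optimal up to logarithms. He and Cheng (2026) remove the logarithms from the threshold, with a weaker bound for the smaller factor. At $q=0$, Theorem 1 recovers their threshold $N\gtrsim m/n+n/m$.

Our localization borrows their plan: constrain the estimator, show that it is Lipschitz in the data, and apply Gaussian concentration. Their argument uses affine equivariance to whiten and center the estimator, and this is unavailable for $q>0$. We use weighted norms and row resampling instead.

**Partial traces and least squares ($q=1,2$).** The VN fit has a closed form. McCormack and Hoff (2025) study its asymptotic inefficiency and high-dimensional consistency. Tsiligkaridis and Hero (2013) and Puchkin and Rakhuba (2024) bound the unwhitened Frobenius error of penalized least-squares fits. Converting such a bound to whitened error introduces the condition number. We know of no earlier joint error formula covering the whole family, nor of the bias in (4).

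**Alternating minimization.** After a change of variables, (1) is the iteration that Burri (2025) studies for the Petz Rényi mutual information of order $1/q$. She proves contraction in Hilbert's projective metric for orders in $(1,2]$. The same reasoning gives the ratio $|q-1|$ on our whole range. It would yield a version of Theorem 1(i) whose constants diverge at KL and F. We use this metric only to pass from local to global statements.

**Random operators.** Lemma 6 is a weighted form of the trace-moment argument of Haagerup and Thorbjørnsen (1999) and Pisier (2012), which Franks et al. also use.

## Appendix B. Proofs

### B.1 Standard Tools and Whitened Equations

We use the following standard facts (Bhatia, 1997; Janson, 1997; Boucheron et al., 2013; Vershynin, 2018). Here $g$ is a standard Gaussian vector or matrix.

- **Concentration.** A 1-Lipschitz function of $g$ exceeds its mean by $\sqrt{2x}$ with probability at most $e^{-x}$. The distance from $g$ to a set of measure at least $1/2$ exceeds $\sqrt{2x}$ with probability at most $e^{-x}$.
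- **Poincaré.** For locally Lipschitz vector-valued $f\in L^2$, we have $\mathbb E\|f-\mathbb Ef\|^2\le\mathbb E\|Df\|_{\rm HS}^2$.
- **Bernstein.** With probability at least $1-2e^{-x}$, we have $|\sum a_i(g_i^2-1)|\le C(\|a\|_2\sqrt x+\|a\|_\infty x)$.
- **Chevet.** For fixed matrices $F,F'$, we have $\mathbb E\|FgF'\|\le C(\|F\|\|F'\|_F+\|F\|_F\|F'\|)$.
- **Hypercontractivity.** A vector $f$ of polynomials of degree at most two satisfies $\mathbb E\|f\|^4\le C(\mathbb E\|f\|^2)^2$.
- **Nets.** There is a set of at most $9^m\le e^{3m}$ unit vectors $u$ such that $\|M\|\le2\max_u|u^\top Mu|$ for all symmetric $m\times m$ matrices $M$.
- **Löwner–Heinz.** The map $M\mapsto M^p$ preserves order for $p\in[0,1]$ and reverses it for $p\in[-1,0]$.

By orthogonal equivariance, take $L_\star,R_\star$ diagonal. We drop the subscript $q$. Write $A=\operatorname{diag}(\alpha_i)$, $B=\operatorname{diag}(\beta_j)$, $\alpha=\|A\|$ and $\beta=\|B\|$. The *mirror* of a statement is obtained by transposing the data. The following bounds and their mirrors hold:
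$$\begin{gathered}\operatorname{Tr}B^{1/2}\le\sqrt n,\qquad \tfrac1n\le\|B\|_F^2=\tfrac1{r_R}\le\beta\le1,\qquad n\le Nm\delta,\\ N\le2d/\delta,\qquad \max\{d\alpha\beta,\ \sqrt{mn\alpha\beta},\ \sqrt d\,\beta\}\le N\delta.\end{gathered}\tag{6}$$
For $\sqrt n\,\beta\le N\delta$, multiply $\beta\le N\delta/m$ by $\beta\le1\le Nm\delta/n$. The others follow directly from the definitions.

For symmetric matrices put $\langle H,K\rangle_B=\operatorname{Tr}(B^{1/2}HB^{1/2}K)$. The associated norm is $\|H\|_B=\|B^{1/4}HB^{1/4}\|_F$, and we use this notation for nonsymmetric $H$ too. We have $\|I\|_B=1$, and Hölder's inequality gives
$$\|H\|_B\le\min\{\|H\|,\sqrt\beta\|H\|_F\},\qquad \|B^{1/2}HB^{1/2}\|_F\le\|B\|_F\|H\|.$$

Define
$$\mathcal L(H)=\frac1N\sum_bZ_bB^{1/2}HB^{1/2}Z_b^\top,\qquad \mathcal E(H)=\mathcal L(H)-\langle I,H\rangle_BI.$$
Their mirrors $\mathcal R$ and $\mathcal E^*$ are their adjoints for the weighted inner products. Note that $X_0=\mathcal L(I)$ and $Y_0=\mathcal R(I)$. For fixed symmetric $H$, the entries of $\mathcal E(H)$ on and above the diagonal are centered and uncorrelated, with
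$$\mathbb E\,\mathcal E(H)_{ij}^2=\frac{1+\mathbf 1_{i=j}}N\|B^{1/2}HB^{1/2}\|_F^2.\tag{7}$$

For $Y\succ0$, set
$$P(Y)=R_\star^{-p/2}(R_\star^{1/2}YR_\star^{1/2})^pR_\star^{-p/2},\qquad V(Y)=\frac{P(Y)}{\langle I,P(Y)\rangle_B}.$$
Let $U(X)$ be the mirror of $V(Y)$. Both maps are invariant under rescaling of their argument.

If $R=R_\star^{1/2}YR_\star^{1/2}$, the whitened left update in (1) is $\mathcal L(V(Y))/\langle V(Y),Y\rangle_B$. Thus every solution of (1), after whitening and rescaling each factor, solves
$$X=\mathcal L(V(Y))=I+\mathcal E(V(Y)),\qquad Y=\mathcal R(U(X))=I+\mathcal E^*(U(X)).\tag{8}$$
Conversely, (8) and adjointness give $\lambda:=\langle V(Y),Y\rangle_B=\langle U(X),X\rangle_A$. Hence $(X/\lambda,Y)$ is a whitened solution of (1), and
$$\widetilde S=(X\otimes Y)/\lambda.\tag{9}$$
Solutions of (8) therefore correspond bijectively to solutions of (1) modulo reciprocal rescaling.

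### B.2 The Whitened Power Map

Let $\mathcal K$ denote the symmetric matrices within operator-norm distance $1/2$ of $I$, in either dimension.

**Lemma 5.** *Let $Y\in\mathcal K$ and $r=\|Y-I\|$.*

*(a) We have $\|P(Y)-I\|+\|V(Y)-I\|\le Cr$ and $\frac14I\preceq V(Y)\preceq4I$.*

*(b) Each $\kappa_{jl}$ has the sign of $p$, with $|\kappa_{jl}|\le|p|\sqrt{\beta_j\beta_l}$ and $\sum_j\kappa_{jj}=p$. For symmetric $H$, there is $\theta\in[(1+r)^{-2},(1-r)^{-2}]$ such that*
$$\langle H,DP(Y)[H]\rangle_B=\theta\sum_{j,l}\kappa_{jl}H_{jl}^2.$$

*(c) On $\mathcal K$, the map $P$ is $4|p|$-Lipschitz in both $\|\cdot\|_B$ and $\|\cdot\|_F$, and $V$ is $C$-Lipschitz in $\|\cdot\|_B$.*

*Proof.* Put $R=R_\star^{1/2}YR_\star^{1/2}$, so that $(1-r)R_\star\preceq R\preceq(1+r)R_\star$. Löwner–Heinz gives $(1-r)I\preceq P(Y)\preceq(1-r)^{-1}I$. This proves (a).

With $x=\frac12\log(\rho_j/\rho_l)$, we have $\kappa_{jl}=\sqrt{\beta_j\beta_l}\,\sinh(px)/\sinh x$. This gives the first claims of (b).

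Write $\widetilde H=R_\star^{1/2}HR_\star^{1/2}$, and define $\widetilde K$ in the same way. For $0<|p|<1$, the integral representation of the matrix power gives
$$\langle K,DP(Y)[H]\rangle_B=\frac{\sin\pi p}{\pi\operatorname{Tr}R_\star^q}\int_0^\infty t^p\operatorname{Tr}\big[\widetilde K(R+tI)^{-1}\widetilde H(R+tI)^{-1}\big]\,dt.$$
Thus $DP(Y)$ is self-adjoint for $\langle\cdot,\cdot\rangle_B$. At $Y=I$, its quadratic form is $\sum\kappa_{jl}H_{jl}^2$. The function $M\mapsto\operatorname{Tr}(\widetilde HM\widetilde HM)$ is increasing on positive matrices, and $(R+tI)^{-1}$ lies between $(1\pm r)^{-1}(R_\star+tI)^{-1}$. This proves (b) for $0<|p|<1$. Continuity in $p$ covers $p=0,\pm1$.

Self-adjointness and (b) give the weighted Lipschitz bound for $P$. The bound for $V$ follows because $\langle I,P(Y)\rangle_B\ge1/2$.

For the Frobenius bound, put $F_1=R^{-1/2}R_\star^{1/2}$ and $F_2=R_\star^{-p/2}R^{p/2}$. Both have squared norm at most $2$. The divided-difference formula gives
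$$DP(Y)[H]=F_2\,\mathcal S(F_1HF_1^\top)\,F_2^\top.$$
Here $\mathcal S$ multiplies entries, in an eigenbasis of $R$, by numbers of the form $\sinh(px)/\sinh x$. These have modulus at most $|p|$, which proves (c). ∎

### B.3 Bounds on the Sampling Operator

**Lemma 6.** *Let $D_1,D_2$ be positive diagonal matrices and $W_b=D_1^{1/2}Z_bD_2^{1/2}$. Put $\mathcal T=\frac1N\sum_b(W_b\otimes W_b-\mathbb E[W_b\otimes W_b])$. For $t\ge\sqrt d$, with probability at least $1-e^{-t}$,*
$$\|\mathcal T\|\le\frac C{\sqrt N}\big(\|D_1\|\operatorname{Tr}D_2+\|D_2\|\operatorname{Tr}D_1+t\|D_1\|\|D_2\|\big).$$

*Proof.* Let $k=\lceil t\rceil$, and let $W_b'$ be independent copies. By Gaussian rotation invariance, $W\otimes W-W'\otimes W'$ has the law of $W\otimes W'+W'\otimes W$. Jensen's inequality therefore gives
$$(\mathbb E\|\mathcal T\|^{2k})^{1/2k}\le\frac2N\Big(\mathbb E\operatorname{Tr}(\Sigma\Sigma^\top)^k\Big)^{1/2k},\qquad \Sigma=\sum_bW_b\otimes W_b'.$$
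The expectation on the right equals $\sum_{\mathbf b\in[N]^{2k}}f(\mathbf b)^2$, where
$$f(\mathbf b)=\mathbb E\operatorname{Tr}(W_{b_1}W_{b_2}^\top\cdots W_{b_{2k-1}}W_{b_{2k}}^\top).$$

By Wick's formula, $f(\mathbf b)$ is a sum over the pairings that match equal labels. Each pairing has a nonnegative weight independent of $\mathbf b$. With $f_*=\mathbb E\operatorname{Tr}(W_1W_1^\top)^k$, it follows that $0\le f\le f_*$ and $\sum f=N^kf_*$. Hence
$$(\mathbb E\|\mathcal T\|^{2k})^{1/2k}\le2N^{-1/2}f_*^{1/k}\le2N^{-1/2}d^{1/k}(\mathbb E\|W_1\|^{2k})^{1/k}.$$
We have $d^{1/k}\le C$. Chevet's inequality and concentration bound the last factor by a constant times the bracket in the statement. Markov's inequality finishes the proof. ∎

From now on, let $s\ge1$, $\varepsilon=s\sqrt\delta\le c$ and $t=10s\sqrt d$.

**Lemma 7.** *There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le\frac1{20}e^{-s\sqrt d}$ on which, for all symmetric $H$,*
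$$\|X_0-I\|+\|Y_0-I\|\le C\varepsilon,\tag{G1}$$
$$\|\mathcal E(H)\|_A\le C\varepsilon\|H\|_B,\tag{G2}$$
$$\|\mathcal E(H)\|_F\le\frac{Cs}{\sqrt N}\big(\sqrt n\,\|H\|_B+m\|B\|_F\|H\|\big),\tag{G3}$$
*and the mirrors of these bounds hold. If $m\le n$, then on $\mathcal G$ also*
$$\|\mathcal E(H)\|\le C\alpha^{-1/2}\|H\|_B.\tag{G4}$$

*Proof.* **(G1).** Bernstein's inequality and a net give
$$\|X_0-I\|\le C\big(\sqrt{x\beta/N}+x\beta/N\big),\qquad x=3m+t,\tag{10}$$
with probability at least $1-2e^{-t}$. By (6), $x\beta/N\le13s\delta\le13\varepsilon^2$. The mirror argument handles $Y_0$. Bound (10) is valid for every $t>0$, so we also obtain $\mathbb E\|X_0\|^2+\mathbb E\|Y_0\|^2\le C$.

**(G2).** Apply Lemma 6 with $D_1=A^{1/2}$ and $D_2=B^{1/2}$. Then $\mathcal T$ sends $B^{1/4}HB^{1/4}$ to $A^{1/4}\mathcal E(H)A^{1/4}$. By (6),
$$\|\mathcal T\|\le CN^{-1/2}\big(\sqrt{n\alpha}+\sqrt{m\beta}+s\sqrt{d\alpha\beta}\big)\le C\varepsilon.$$
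The mirror follows by adjointness.

**(G3).** Put $\tau=n/m^2$, $D_1=I$ and $D_2=\operatorname{diag}(\min\{\beta_j,\tau\}^{1/2})$. Each of $\operatorname{Tr}D_2$, $m\|D_2\|$ and $\sqrt d\|D_2\|$ is at most $\sqrt n$. Lemma 6 gives
$$\|\mathcal E(H)\|_F\le Cs\sqrt{n/N}\,\|FHF\|_F,\qquad F=D_2^{-1/2}B^{1/2}.$$
Split $F=F_-+F_+$ according to whether $\beta_j\le\tau$ or $\beta_j>\tau$. The nonzero entries are $\beta_j^{1/4}$ and $\tau^{-1/4}\beta_j^{1/2}$, respectively. Therefore
$$\|F_-HF_-\|_F\le\|H\|_B,\qquad \|F_+HF_+\|_F\le\tau^{-1/2}\|B\|_F\|H\|,$$
$$\|F_+HF_-\|_F\le\Big(\sum_{\beta_j>\tau}\beta_j\Big)^{1/2}\|H\|\le\tau^{-1/2}\|B\|_F\|H\|.$$
Since $\tau^{-1/2}=m/\sqrt n$, this proves (G3).

**(G4).** For a unit vector $u$, put $g_b=Z_b^\top u$ and $M_u=\frac1N\sum_bg_bg_b^\top-I$. Then
$$u^\top\mathcal E(H)u=\langle M_u,H\rangle_B,\qquad \mathbb E\|M_u\|_B^2=\frac{(\operatorname{Tr}B^{1/2})^2+1}N\le\frac{2n}N.\tag{11}$$
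Let $W$ have rows $g_b^\top B^{1/4}/\sqrt N$. Then $\|M_u\|_B=\|W^\top W-B^{1/2}\|_F$ and $\|W\|^2\le\sqrt\beta+\|M_u\|_B$.

The gradient of $\|M_u\|_B$ in $(g_b)$ has norm at most $2\|W\|\beta^{1/4}/\sqrt N$. Hence $(\sqrt\beta+\|M_u\|_B)^{1/2}$ is $\beta^{1/4}/\sqrt N$-Lipschitz. With probability at least $1-e^{-x}$,
$$\|M_u\|_B\le2\sqrt\beta+2\sqrt{2n/N}+4x\sqrt\beta/N.$$
Take $x=3m+t$. If $m\le n$, then $x\le13s\sqrt{mn}$, so (6) bounds the right side by $C\alpha^{-1/2}$. A net gives (G4).

The total failure probability is at most $8e^{-t}\le\frac1{20}e^{-s\sqrt d}$. ∎

### B.4 Proof of Theorem 1

For part (i), assume by symmetry that $m\le n$.

**Step 1: a clipped system.** Let $\bar V$ be $V$ composed with the $\|\cdot\|_B$-projection onto the convex set $\mathcal K$. Let $\bar U$ be its mirror. Consider
$$X=\mathcal L(\bar V(Y)),\qquad Y=\mathcal R(\bar U(X)).\tag{12}$$
Since $\langle I,\bar V\rangle_B=1$, the operators $\mathcal L$ and $\mathcal E$ agree on differences of values of $\bar V$. On $\mathcal G$, Lemma 5 and (G2) therefore make (12) a contraction for the norm $\|X\|_A+\|Y\|_B$, with ratio $C\varepsilon\le1/2$. Let $(X,Y)$ be its unique fixed point. We will show that the clipping is inactive.

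**Step 2: dependence on the data.** Take $Z,Z'\in\mathcal G$, and mark quantities computed from $Z'$ with primes. Put $\Delta_b=Z_b-Z_b'$ and $|\Delta|^2=\sum_b\|\Delta_b\|_F^2$. Define
$$\xi=(\mathcal L-\mathcal L')(\bar V(Y')),\qquad \eta=(\mathcal R-\mathcal R')(\bar U(X')).$$
Then $X-X'=\xi+\mathcal E(\bar V(Y)-\bar V(Y'))$, and the mirror identity holds. Contraction gives
$$\|X-X'\|_A+\|Y-Y'\|_B\le2(\|\xi\|_A+\|\eta\|_B).\tag{13}$$

With $K=B^{1/2}\bar V(Y')B^{1/2}$, we have $\xi=\frac1N\sum_b(\Delta_bKZ_b^\top+Z_b'K\Delta_b^\top)$. The block row $[Z_bB^{1/2}]_b$ has norm $\sqrt{N\|X_0\|}\le C\sqrt N$, and the same holds for $Z'$. Hence
$$\|\xi\|_F\le\frac C{\sqrt N}\Big(\sum_b\|\Delta_bB^{1/2}\|_F^2\Big)^{1/2}\le C\sqrt{\beta/N}\,|\Delta|.\tag{14}$$
By (13), (14) and the mirror of (14), $\|Y-Y'\|_B\le C\sqrt{\alpha\beta/N}\,|\Delta|$. Now (G4) yields
$$\|X-X'\|\le C\sqrt{\beta/N}\,|\Delta|.\tag{15}$$

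**Step 3: one direction.** Fix a unit vector $u$. We claim that
$$\mathbb P\big(Z\in\mathcal G,\ |u^\top Xu-1|\le C\sqrt\delta\big)\ge\tfrac12.\tag{16}$$
Obtain $Z'$ by replacing each $g_b=Z_b^\top u$ with an independent copy $g_b'$. Then $Z'$ has the law of $Z$ and is independent of $M_u$. Also $\Delta_b=uw_b^\top$, where $w_b=g_b-g_b'$.

Let $\mathbf w$ have rows $w_b^\top$. By Markov's inequality, with probability at least $0.8$ we have $Z,Z'\in\mathcal G$ and
$$\|\mathbf wB^{1/2}\|_F\le C\sqrt N,\qquad \|\mathbf w\|\le C(\sqrt N+\sqrt n),\qquad \|M_u\|_B\le C\sqrt{n/N}.$$
On this event, the first inequality in (14) gives $\|\xi\|_A\le C\sqrt\alpha$.

To bound $\eta$, put $h=A^{1/2}\bar U(X')A^{1/2}u$. Then $\|h\|\le4\alpha$ and $hh^\top\preceq16\alpha A$. Let $\mathbf h$ have rows $h^\top Z_b$. By (G1),
$$\|\mathbf h\|^2\le16\alpha N\|Y_0\|\le C\alpha N,\qquad \|\mathbf hB^{1/2}\|_F^2=Nh^\top X_0h\le C\alpha^2N.$$
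Thus $H=\mathbf w^\top\mathbf h/N$ satisfies
$$\|B^{1/2}H\|_F\le C\sqrt\alpha,\qquad \|HB^{1/2}\|_F\le C\alpha\big(1+\sqrt{n/N}\big)\le C\sqrt\alpha.$$
Cauchy–Schwarz gives $\|H\|_B^2\le\|B^{1/2}H\|_F\|HB^{1/2}\|_F\le C\alpha$. We have $\eta=H+H'^\top$, where $H'$ is built in the same way from the rows $h^\top Z_b'$. Hence $\|\eta\|_B\le C\sqrt\alpha$.

By (13), $\|\bar V(Y)-\bar V(Y')\|_B\le C\sqrt\alpha$. Together with (11), this gives
$$u^\top Xu-1=\langle M_u,\bar V(Y')\rangle_B+O\big(\sqrt{n\alpha/N}\big).$$
Conditionally on $Z'\in\mathcal G$, the first term is centered. By (7), its variance is at most $C\|B\|_F^2/N\le C\delta$. Chebyshev's inequality proves (16).

**Step 4: all directions.** Let $x=3m+t$. Except with probability $e^{-x}$, the data lie within distance $\sqrt{2x}$ of the set in (16). If they also lie in $\mathcal G$, then (15) gives
$$|u^\top Xu-1|\le C\sqrt\delta+C\sqrt{x\beta/N}\le C\varepsilon.$$
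A net gives $\|X-I\|\le C\varepsilon$ on $\mathcal G$, outside a further event of probability $e^{-t}$.

It follows that $\bar U(X)=U(X)$ lies between $(1\pm C\varepsilon)I$. Since $\mathcal R$ preserves order, $Y$ lies between $(1\pm C\varepsilon)Y_0$. We have thus found an event $\mathcal H\subseteq\mathcal G$ such that
$$\mathbb P(\mathcal H^c)\le e^{-s\sqrt d},\qquad \|X-I\|+\|Y-I\|\le C\varepsilon\ \text{ on }\mathcal H.\tag{17}$$
On $\mathcal H$, the pair lies in the interior of $\mathcal K\times\mathcal K$ and solves (8). It is the only solution in that set. Formula (9) gives $\|\widetilde S-I\|\le C\varepsilon$.

**Step 5: global uniqueness.** Work on $\mathcal H$. Identify positive-definite rays with their trace-one representatives, and use Hilbert's metric
$$d_H(M,M')=\log\operatorname{cond}(M'^{-1/2}MM'^{-1/2}).$$
Its closed balls are compact and convex. Congruences, powers with $|p|\le1$, and linear maps preserving positive definiteness are all nonexpansive. The maps $\mathcal L,\mathcal R$ preserve positive definiteness because $X_0,Y_0\succ0$. Hence the sweep $T=\mathcal L\circ V\circ\mathcal R\circ U$ is nonexpansive. Its fixed rays correspond to the solutions of (8).

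Suppose there is a second fixed ray $X_1$, at distance $D>0$ from $X$. For $0<r<D$, intersect the closed ball of radius $r$ about $X$ with the closed ball of radius $D-r$ about $X_1$. The intersection is compact, convex and $T$-invariant. It contains the ray of
$$X^{1/2}(X^{-1/2}X_1X^{-1/2})^{r/D}X^{1/2}.$$
Brouwer's theorem gives a fixed ray $X_r$ in the intersection, at distance exactly $r$ from $X$.

As $r\to0$, the corresponding solutions $(T(X_r),\mathcal R(U(X_r)))$ tend to $(X,Y)$. They eventually lie in $\mathcal K\times\mathcal K$, contradicting Step 4.

**Step 6: convergence and optimality.** The function $\phi(L)=\min_RJ_q(L,R)$ is continuous and depends only on the ray of $L$. The partial minimizers are unique, so a sweep strictly decreases $\phi$ unless the ray is fixed.

By nonexpansiveness, every orbit stays in a compact ball about $X$. At any limit point of an orbit, a sweep leaves $\phi$ unchanged, so that limit point is the ray of $X$. Every orbit therefore converges, and $\phi(L)\ge\phi(\widehat L)$ for every starting point $L$. The products depend continuously on these rays. This proves (i).

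**Part (ii).** By symmetry, assume $m\beta/N\ge\delta/2$. For any solution of (8), the matrix $\mathcal L(P(Y))$ lies between $\lambda_{\min}(P(Y))X_0$ and $\lambda_{\max}(P(Y))X_0$. Löwner–Heinz then gives
$$\operatorname{cond}X_0\le\operatorname{cond}X\cdot\operatorname{cond}P(Y)\le\operatorname{cond}X\cdot\operatorname{cond}Y=\operatorname{cond}\widetilde S.$$

Let $z$ be a column of $Z_1$ with weight $\beta$, and write $X_0=\beta zz^\top/N+K$. Put $u=z/\|z\|$, and choose a unit vector $v\perp u$ depending only on $z$. Given $z$, the variables $u^\top Ku$ and $v^\top Kv$ are independent, identically distributed and nonnegative, with mean at most one. Hence $v^\top Kv\le\min\{4,u^\top Ku\}$ with conditional probability at least $1/4$.

Also $\|z\|^2\ge m/2$ with probability at least $1/2$. On both events,
$$\frac{u^\top X_0u}{v^\top X_0v}\ge1+\frac{m\beta}{8N}\ge1+\frac\delta{16}.\qquad∎$$

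### B.5 Proof of Theorem 2

We no longer assume $m\le n$. Choose $s=4\log(1/\delta)$, so that $s\varepsilon=16\omega$. For small $\delta$, (17) gives
$$\zeta:=\mathbb P(\mathcal H^c)\le\delta^{4\sqrt d}\le(\delta/d)^4.\tag{18}$$
By (7), and since $\|A^\circ\|_F^2=1/r_L-1/m$,
$$\sigma^2:=\mathbb E\|X_0^\circ\|_F^2=mv^L\ge\frac{m^2\|B\|_F^2}N,\qquad \nu^2:=\frac{\kappa^2}{N^2}\|A^\circ\|_F^2=m\mu^L.$$

Let $\chi$ be the Frobenius projection onto the symmetric matrices with $\|Y-I\|\le C_1\varepsilon$, where $C_1$ is twice the constant in (G1). On $\mathcal G$, it is the identity near $Y_0$. For all data, define
$$Q=P(\chi(Y_0))-I,\qquad \Xi=\mathcal E(Q),\qquad \Omega=\mathcal E(I+Q)=X_0-I+\Xi.$$
By Lemma 5, $\|Q\|\le C\varepsilon$, and $Q$ is a $4|p|$-Lipschitz function of $Y_0$ in Frobenius norm.

**Step 1: reduction to $\Omega$.** Work on $\mathcal H$, and put $a=\operatorname{Tr}X/m=1+O(\varepsilon)$. Since $U(aI)=I$,
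$$Y-Y_0=\mathcal E^*(U(X)-U(aI)).$$
Lemma 5, (G1), (G2) and (17) give
$$\|V(Y)-V(Y_0)\|_B\le C\varepsilon\sqrt\alpha\,\|X^\circ\|_F,\qquad \|V(Y)-V(Y_0)\|\le C\varepsilon.$$
By (8) and (G3),
$$\|X^\circ-\mathcal E(V(Y_0))^\circ\|_F\le Cs\varepsilon\big(\sqrt\delta\,\|X^\circ\|_F+\sigma\big).$$
The matrix $\mathcal E(V(Y_0))$ is $\Omega$ times a scalar $1+O(\varepsilon)$, and $\bar L-I=X^\circ/a$. Absorbing the term in $\|X^\circ\|_F$ gives
$$\|\bar L-I-\Omega^\circ\|_F\le C\omega(\|\Omega^\circ\|_F+\sigma)\quad\text{on }\mathcal H.\tag{19}$$

**Step 2: fluctuations of $\Xi$.** Put $K=B^{1/2}QB^{1/2}$, so that $\|K\|_F\le C\varepsilon\|B\|_F$. Almost everywhere,
$$D\Xi[\Delta]=\frac1N\sum_b(\Delta_bKZ_b^\top+Z_bK\Delta_b^\top)+\mathcal E(DQ[\Delta]).$$
Summing over coordinate directions, the first term has squared Hilbert–Schmidt norm at most
$$\frac{4m}{N^2}\sum_b\|Z_bK\|_F^2\le\frac{Cm\varepsilon^2\|B\|_F^2}{N^2}\Big\|\sum_bZ_b^\top Z_b\Big\|.$$
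The last norm has expectation at most $C(Nm+n)\le CNm$. This term therefore contributes at most $C\varepsilon^2\sigma^2$.

For the second term,
$$\|DQ[\Delta]\|_F\le4\|DY_0[\Delta]\|_F\le8\sqrt{\alpha\|Y_0\|/N}\,|\Delta|.$$
Summing (7) over a Frobenius-orthonormal basis gives $\mathbb E\|\mathcal E\|_{\rm HS}^2\le2m^2/N$. By Cauchy–Schwarz, hypercontractivity and $\mathbb E\|Y_0\|^2\le C$, the second term contributes at most
$$\frac{C\alpha}N\,\mathbb E\big[\|Y_0\|\,\|\mathcal E\|_{\rm HS}^2\big]\le\frac{C\alpha m^2}{N^2}\le C\delta\sigma^2.$$
Here we used $\alpha/N\le\delta/n\le\delta\|B\|_F^2$. The Poincaré inequality yields
$$\mathbb E\|\Xi-\mathbb E\Xi\|_F^2\le C\varepsilon^2\sigma^2.\tag{20}$$

**Step 3: the mean.** Changing the sign of one row in every $Z_b$ leaves $Y_0$ unchanged. Hence $\mathbb E\Omega=\mathbb E\Xi$ is diagonal.

Fix $i\ne i'$, and let $z_b^\top$ and $y_b^\top$ be rows $i$ and $i'$ of $Z_b$. Rotate these two rows in all samples, with velocities $\dot z_b=y_b$ and $\dot y_b=-z_b$. Put
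$$M=\frac1{2N}\sum_b(z_by_b^\top+y_bz_b^\top).$$
Direct computation gives
$$\Omega_{ii'}=\langle M,I+Q\rangle_B,\qquad \dot M=\frac1N\sum_b(y_by_b^\top-z_bz_b^\top),\qquad \dot Y_0=2(\alpha_i-\alpha_{i'})M.$$
Along each orbit, $\Omega_{ii'}$ is Lipschitz and periodic, so its derivative integrates to zero. The rotation preserves the law of the data. Fubini's theorem therefore gives $\mathbb E\dot\Omega_{ii'}=0$, that is,
$$\mathbb E\Omega_{ii}-\mathbb E\Omega_{i'i'}=\mathbb E\langle M,\dot Q\rangle_B.\tag{21}$$

On $\mathcal G$, Lemma 5(b) gives
$$\langle M,\dot Q\rangle_B=(1+O(\varepsilon))\,\Psi,\qquad \Psi:=2(\alpha_i-\alpha_{i'})\sum_{j,l}\kappa_{jl}M_{jl}^2.$$
The variable $\Psi$ has constant sign. Since $\mathbb EM_{jl}^2=(1+\mathbf 1_{j=l})/(2N)$, its mean is $(\alpha_i-\alpha_{i'})(\kappa+p)/N$.

On $\mathcal G^c$, both $|\Psi|$ and $|\langle M,\dot Q\rangle_B|$ are at most $8|p||\alpha_i-\alpha_{i'}|\|M\|_F^2$. Hypercontractivity and (18) give
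$$\mathbb E\big[\|M\|_F^2\mathbf 1_{\mathcal G^c}\big]\le Cn^2\sqrt\zeta/N\le C\delta/N.$$
Since $|p|\le|\kappa+p|$, identity (21) becomes
$$\mathbb E\Omega_{ii}-\mathbb E\Omega_{i'i'}=(1+O(\varepsilon))\,(\alpha_i-\alpha_{i'})\frac{\kappa+p}N.$$

A traceless diagonal matrix $D$ satisfies $\|D\|_F^2=\frac1m\sum_{i<i'}(D_{ii}-D_{i'i'})^2$. Apply this to $\mathbb E\Omega^\circ-\frac{\kappa+p}NA^\circ$ and to $A^\circ$. Since also $\|A^\circ\|_F/N\le\sqrt\alpha/N\le\sqrt\delta\,\sigma$, we obtain
$$\Big\|\mathbb E\Omega^\circ-\frac\kappa NA^\circ\Big\|_F\le C\varepsilon(\sigma+\nu).\tag{22}$$

**Step 4: conclusion.** Let $\Gamma=X_0^\circ+\kappa A^\circ/N$. Since $X_0^\circ$ is centered, $\mathbb E\|\Gamma\|_F^2=\sigma^2+\nu^2$. Bounds (20) and (22) give
$$\mathbb E\|\Omega^\circ-\Gamma\|_F^2\le C\varepsilon^2(\sigma^2+\nu^2).$$
With (19), this bounds the contribution of $\mathcal H$ to $\mathbb E\|\bar L-I-\Gamma\|_F^2$ by $C\omega^2(\sigma^2+\nu^2)$.

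On $\mathcal H^c$, use $\|\bar L-I\|_F\le m$ and hypercontractivity for $\Gamma$. The contribution is at most
$$2m^2\zeta+C\sqrt\zeta\,(\sigma^2+\nu^2)\le C\delta(\sigma^2+\nu^2),$$
because (6) gives $\sigma^2\ge m^2\delta/(2d^2)$. This proves (5). The triangle inequality in $L^2$ then gives (4). ∎

### B.6 Proofs of Theorem 3 and Corollary 4

**Proof of Theorem 3.** Keep $s$ and $\mathcal H$ from Appendix B.5. Put $E_L=X_0-I$, $E_R=Y_0-I$, $\gamma=\langle I,E_R\rangle_B$ and
$$w=\|E_L\|_A+\|E_R\|_B+\frac{\|E_L\|_F}{\sqrt m}+\frac{\|E_R\|_F}{\sqrt n}+\sqrt{v^S}.$$
By (6) and (7), $\mathbb Ew^2\le Cv^S$.

On $\mathcal H$, we have $X-X_0=\mathcal E(V(Y)-I)$ and its mirror. Lemma 5 and (G2) give
$$\|X-I\|_A+\|Y-I\|_B\le2w,\qquad \|Y-Y_0\|_B\le C\varepsilon w.$$
Then (G3), its mirror and (6) give
$$\frac{\|X-X_0\|_F}{\sqrt m}+\frac{\|Y-Y_0\|_F}{\sqrt n}\le C\omega w.$$
Since $\langle V(Y)-I,I\rangle_B=0$, the scalar in (9) is
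$$\lambda=1+\gamma+\langle I,Y-Y_0\rangle_B+\langle V(Y)-I,Y-I\rangle_B=1+\gamma+O(\varepsilon w).$$

Each of $X-I$, $Y-I$ and $\lambda-1$ is $O(\varepsilon)$ in operator norm and $O(w)$ in dimension-normalized Frobenius norm. Expanding (9) therefore gives
$$\frac{\|\widetilde S-I-\Lambda\|_F}{\sqrt{mn}}\le C\omega w,\qquad \Lambda=E_L\otimes I+I\otimes E_R-\gamma I.\tag{23}$$

By orthogonality,
$$\frac{\|\Lambda\|_F^2}{mn}=\frac{\|X_0^\circ\|_F^2}m+\frac{\|Y_0^\circ\|_F^2}n+\Big(\frac{\operatorname{Tr}E_L}m+\frac{\operatorname{Tr}E_R}n-\gamma\Big)^2.$$
The scalar in parentheses equals
$$\frac1N\sum_{b,i,j}\Big[\frac1{mn}-\Big(\alpha_i-\frac1m\Big)\Big(\beta_j-\frac1n\Big)\Big]\big((Z_b)_{ij}^2-1\big).$$
It is centered, with variance $\frac2N\big(\frac1{mn}+\|A^\circ\|_F^2\|B^\circ\|_F^2\big)$. Hence $\mathbb E\|\Lambda\|_F^2/(mn)=v^S$.

The cap in $\operatorname{Err}^S$ is inactive on $\mathcal H$. The event $\mathcal H^c$ contributes at most $\zeta\le\delta v^S$ to $\operatorname{Err}^S$, since $v^S\ge\delta/d^2$. By hypercontractivity, it contributes at most $C\sqrt\zeta\,v^S$ to $\mathbb E\|\Lambda\|_F^2/(mn)$. The theorem follows from (23) and the triangle inequality in $L^2$. ∎

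**Proof of Corollary 4.** The norm $\|B\|=1/\sum_j(\rho_j/\rho_{\max})^q$ is nondecreasing in $q$, and so is $\|A\|$. Hence $\delta_q\le\delta_{q'}$, and $\omega_q\le\omega_{q'}$ for small $c$. The effective ranks are nonincreasing in $q$, with $r_L\le m$ and $r_R\le n$. Thus $v_q^L$ and $v_q^S$ are nondecreasing in $q$, and Theorem 3 gives (i).

For (ii), we have $\mu_0^L=\mu_1^L=0$. For general $q$, Lemma 5 gives $|\kappa_q|\le(\operatorname{Tr}B^{1/2})^2\le n$. Therefore
$$\frac{\mu_q^L}{v_q^L}\le\frac{n^3\alpha}{m^2N}\le\Big(\frac nm\Big)^2\delta_q.$$
In each listed case the squared bias is at most $\delta_qv_q^L$, so Theorem 2 gives the claim.

For (iii), $\delta_q\le(2+k^2)/k^3\to0$ for every $q$. Also $\operatorname{Tr}R_\star^a=k^{1+a}+k^2-k$ for every $a$. In the double sum defining $\kappa_{1/2}$, the pairs of unit eigenvalues contribute $(n-k)^2/2$, and all other pairs contribute $O(k^3)$. This gives the following values.

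| $q$ | $r_R$ | $\kappa_q$ | $1/r_L-1/2$ |
|---|---|---|---|
| $0$ | $k^2$ | $-k^2$ | $0$ |
| $1/2$ | $\sim k^2/2$ | $\sim-k^2/2$ | $1/18$ |
| $1$ | $\sim4k$ | $0$ | $9/50$ |
| $2$ | $\sim k$ | $\sim4k$ | $225/578$ |

Substituting them into (4), with $m=2$ and $N=k^3$, gives the four stated equivalences. ∎
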